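# One Record, Many Receivers: Sharp Limits on Persuasion by Data Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender experiments in private and may show each of $n$ receivers a different initial segment of his record. States and actions are finite, and his payoff is additive across receivers and independent of the state. For one receiver, Lou (2023) shows that a single experiment suffices and that the sender's best equilibrium value is a constrained concavification. I determine the worst-case share of these single-receiver gains over full disclosure that the sender can keep in equilibrium, up to constants that depend only on the number $d$ of states. With two states he keeps everything, although he may need $n$ experiments. Under a fixed bound on the finite likelihood ratios of the single-receiver optimal experiments, the share is of order $1/\log n$ for $d=3$ and $n^{-(d-3)/(d-1)}$ for $d\ge4$. Without such a bound it is of order $1/n$ for every $d\ge3$, and one formula covers the whole transition. If each receiver has two actions, the worst-case share is exactly $1/\min\{n,d-1\}$.

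## 1 Introduction

This paper concerns a sender who has one record of evidence and several audiences. He designs experiments one after another, in private. He may then cut the record off at any point, and at a different point for each audience, but he may not skip an entry. A manufacturer who takes one series of trials to several regulators is in this position. So is a researcher who builds a record before she knows who will evaluate it.

Lou (2023) solves this game for a single receiver and reaches two conclusions. First, sequential experimentation reduces to the choice of one signal. Second, the sender's best equilibrium value is the concavification of his payoff over the *additional-learning-proof* beliefs.

I ask how far these conclusions extend to $n$ receivers, in a setting that favors them. The receivers do not interact, each sees only her own message, and each breaks ties in the sender's favor. The sender's payoff is a sum of state-independent terms, one per receiver. With a separate record for each receiver, the game would split into $n$ copies of Lou's game. Any loss therefore comes from the common record.

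Let $G_i$ be the sender's largest equilibrium gain over full disclosure when he faces receiver $i$ alone. Let $G$ be the supremum of his equilibrium gains when he faces all of them. There are $d$ states and finitely many actions. I obtain three results.

(A) With two states the value formula extends, so $G=\sum_iG_i$. The reduction to one signal does not extend. Attaining this value can require $n$ experiments, and $2n+1$ always suffice.

(B) With $d\ge3$ states the value formula fails, and I find the order of the loss. Suppose that each single-receiver problem has an optimal experiment whose finite log-likelihood ratios are at most $L\ge1$. Put $N=\min\{n,L^{d-2}\}$. Up to constants depending only on $d$, the worst-case ratio $\sum_iG_i/G$ is
$$
N\Big(1+\log\frac nN\Big)\quad\text{if }d=3,\qquad\qquad N\Big(\frac nN\Big)^{\frac{d-3}{d-1}}\quad\text{if }d\ge4 .
$$
For fixed $L$, the loss is thus logarithmic in $n$ with three states and polynomial with four. For large $L$, there are environments in which the sender cannot improve by more than a constant factor on serving a single receiver.

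(C) If every receiver has two actions, the worst-case ratio is exactly $\min\{n,d-1\}$.

The reason is geometric. A record traces out a martingale of beliefs, and the sender wants its path to pass through a good belief for each receiver. On a line, one path can serve everybody. In higher dimensions it cannot. The main construction takes an arbitrary weighted set of beliefs and builds a martingale that visits a share of the weight that is optimal in the worst case, up to a constant.

**Related Literature.** The single-receiver benchmark is due to Lou (2023), who builds on Kamenica and Gentzkow (2011) and Felgenhauer and Loerke (2017). Conditions closely related to additional-learning-proofness appear in Titova and Zhang (2025) and, as "credible beliefs," in Dai, Fudenberg, and Pei (2026). The latter paper and Arieli and Stewart (2025) ask when a sender who experiments secretly attains his commitment payoff. These papers have one receiver.

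Persuasion of many receivers has mostly been studied under commitment. Arieli and Babichenko (2019) analyze private signals, Dughmi and Xu (2017) compare private with public signals, and Babichenko et al. (2021) let receivers observe fixed sets of channels. Brooks, Frankel, and Kamenica (2022) ask when belief distributions are compatible with a given ranking of who knows more. Here the sender does not commit, and which receiver sees more can depend on the outcomes. I know of no earlier bounds for this problem.

The proofs borrow several ideas. The construction in (A) is a discrete Skorokhod embedding; see Obłój (2004). The guarantee in (B) combines power diagrams with prescribed volumes (Aurenhammer, Hoffmann, and Aronov 1998), the edge weights of Christ, Friedberg, and Lee (1982), and the flow method for electrical networks (Lyons and Peres 2016). The matching examples need a bound on the range of a supermartingale. Related bounds for planar lattice walks are in Angel, Holmes, and Ramírez (2023) and Qin (2026). I prove the version I need, adapting a capacity computation of Le (2015), and claim no priority for that tool.

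## 2 A Motivating Example

A product is safe with probability $1/4$. One regulator approves it if her belief in safety is at least $1/2$, and a second requires $3/4$. The manufacturer earns $1$ per approval. Facing either regulator alone, he would earn $1/2$ and $1/3$, respectively.

With one experiment he earns at most $2/3$, because a posterior $\mu$ yields at most $8\mu/3$ approvals. With two he does better. The first moves the belief to $0$ or $1/2$. After the good outcome, the second moves it to $0$ or $3/4$. He always shows the lenient regulator just the first result, and he shows the strict regulator everything. He earns $1/2+1/3$, so the common record costs him nothing.

Now let a compound be useless, a cure for disease 1, or a cure for disease 2, with equal probabilities. Buyer $i$ gains $1$ from a purchase if the compound cures disease $i$. She loses $1$ if it is useless, and she loses a large amount $M$ if it is the other cure, which harms her patients. The manufacturer earns $1$ per sale.

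Facing buyer 1 alone, he tests only whether the compound cures disease 2. If it does not, she buys. This raises his sales from the full-disclosure level of $1/3$ to $2/3$. The same holds for buyer 2.

The two gains cannot be combined. To sell a useless compound to buyer 1, he must nearly rule out that it cures disease 2. After that entry in the record, he is very unlikely ever to convince buyer 2. As $M$ grows, his total gain tends to $1/3$, half of the sum of the separate gains. The proof of Proposition 2 verifies this.

## 3 The Model

**Players.** The state $\omega$ lies in a set $\Omega$ with $d\ge2$ elements, and the common prior $\mu_0$ has full support. Receiver $i\in\{1,\dots,n\}$ chooses $a_i$ from a finite set and earns $u_i(a_i,\omega)$. Sender earns $\sum_iv_i(a_i)$. I call these data an *environment*.

At belief $\mu$, Receiver $i$ takes an optimal action and breaks ties in Sender's favor. Write $\hat v_i(\mu)$ for Sender's resulting payoff. This function is upper semicontinuous.

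**Experiments and Truncation.** An experiment $\lambda$ assigns to each state a distribution $\lambda(\cdot|\omega)$ on a finite set of outcomes. Sender starts uninformed and privately runs any experiments he likes, in sequence and at no cost. Outcomes are drawn independently given the state and the chosen experiments.

A history $h=((\lambda_1,y_1),\dots,(\lambda_t,y_t))$ has likelihood $p_h(\omega)=\prod_s\lambda_s(y_s|\omega)$. I consider only histories with $p_h\not\equiv0$. The *face value* of $h$ is the belief $\mu_h\propto\mu_0p_h$.

The history at which Sender stops is his *record*. He privately sends each receiver a prefix of it, possibly the empty one. The receivers then act.

**Strategies and Equilibrium.** At each history Sender may randomize over countably many choices, and he must stop with probability one. Receiver $i$ holds a belief $\tilde\mu_i(h)$ after message $h$. As in Lou (2023), an equilibrium has three properties:

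- Sender's strategy is optimal at every history.
- Beliefs follow Bayes' rule after messages sent with positive probability.
- Beliefs respect the evidence: $\operatorname{supp}\tilde\mu_i(h)\subset\operatorname{supp}\mu_h$ for every $h$.

All equilibria constructed below are pure. The model also describes one receiver whose type is drawn independently after the experiments and is seen by Sender before he discloses. In that reading, $v_i$ includes the probability of type $i$ as a factor.

**The Benchmark.** Let $f_i(\omega)=\hat v_i(\delta_\omega)$ be Sender's payoff from revealing $\omega$ to Receiver $i$. His *gain* in an equilibrium is his expected payoff minus $\sum_iE_{\mu_0}f_i$. Let $G$ be the supremum of this gain over equilibria.

Define
$$
\Gamma_i=\{\mu:\hat v_i(\mu)\ge f_i(\omega)\text{ for all }\omega\in\operatorname{supp}\mu\},\qquad s_i(\mu)=\hat v_i(\mu)-E_\mu f_i .
$$
The set $\Gamma_i$ consists of the additional-learning-proof beliefs, in the form given by Lou's condition (P3). It is compact, and $s_i\ge0$ on it. Put
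$$
G_i=\max\{E_\tau s_i:\ \tau\in\Delta(\Gamma_i)\text{ has mean }\mu_0\}.\tag{1}
$$
By upper semicontinuity and Carathéodory's theorem, (1) has a solution with finite support. On a fixed finite support, (1) is a linear program with $d$ equality constraints. Any such solution can therefore be replaced by one that uses at most $d$ of its points.

## 4 Equilibrium Analysis

Three lemmas connect equilibria to the path of face values. The first two extend Lou's single-receiver arguments.

**Lemma 1.** $G\le\sum_iG_i$.

*Proof.* Suppose that $h$ is sent to Receiver $i$ with positive probability, and let $\omega\in\operatorname{supp}\tilde\mu_i(h)$. Then $h$ is sent from some record at which $\omega$ has positive probability. At that record, Sender could append a fully revealing experiment, show Receiver $i$ everything if the state is $\omega$, and leave all other messages unchanged. Optimality requires $\hat v_i(\tilde\mu_i(h))\ge f_i(\omega)$. So Receiver $i$'s posteriors lie in $\Gamma_i$, and they average to $\mu_0$. ∎

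A *plan* is a finite tree of histories. It prescribes one experiment at each internal node, and its leaves have degenerate face values.

**Lemma 2.** *Fix a plan and sets $X_i\subset\Gamma_i$. There is an equilibrium in which Sender follows the plan and shows Receiver $i$ the shortest prefix with face value in $X_i$, or the whole record if there is none. On the equilibrium path, every message is taken at face value.*

*Proof.* Let $H_i$ be the set of messages shown to Receiver $i$ under this rule. A message $h\in H_i$ is shown whenever the record passes through $h$, so Bayes' rule gives $\tilde\mu_i(h)=\mu_h$. After any other message, let her be certain of a state that minimizes $f_i$ among the states consistent with it.

A history $h$ has at most one prefix $h'\in H_i$. For $\omega\in\operatorname{supp}\mu_h$, define
$$
\pi_i(h,\omega)=\begin{cases}\hat v_i(\mu_{h'})&\text{if such a prefix }h'\text{ exists},\\ f_i(\omega)&\text{otherwise.}\end{cases}
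$$
Face values of messages in $H_i$ lie in $\Gamma_i$, so $\pi_i(h,\omega)\ge f_i(\omega)$. It follows that no message available at $h$ earns more than $\pi_i(h,\omega)$ from Receiver $i$. If $\mu_h=\delta_\omega$, some message earns exactly this amount. Moreover, $\pi_i$ weakly increases as the history grows, and it changes only on steps that stay within the tree.

Off the tree, it is therefore optimal to run a fully revealing experiment and send the best messages. Prescribe this behavior there. On the tree, any deviation follows the plan up to some node $h$ and then stops or leaves the tree. In state $\omega$ it earns at most $\sum_i\pi_i(h,\omega)$. Completing the plan from $h$ earns at least as much. ∎

Applying Lemma 2 to a solution of (1), followed by full revelation, gives
$$
\max_iG_i\le G\le\sum_iG_i.\tag{2}
$$
For $n=1$ this is Lou's formula.

In other equilibria, Sender may use later results to decide where to truncate, so messages need not be taken at face value. The next lemma handles this for the receivers in my examples.

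An *approval receiver* has one action, acceptance, worth $1$ to Sender. Her other actions are worth $0$ to him. Her *acceptance set* $K_i$ is the closed convex set of beliefs at which acceptance is optimal. Any set defined by $j$ linear inequalities $\ell_1(\mu),\dots,\ell_j(\mu)\ge0$ arises in this way with $j+1$ actions: give acceptance utility $0$, and give the other actions expected utilities $-\ell_1(\mu),\dots,-\ell_j(\mu)$.

**Lemma 3.** *In any equilibrium, with probability one, an approval receiver $i$ accepts only if some prefix of the record has face value in $K_i$.*

*Proof.* Call a message $h$ *good* if $\tilde\mu_i(h)\in K_i$. Take a record of positive probability at which she accepts, and let $h$ be its shortest good prefix.

Whenever the record passes through $h$, Sender can obtain her acceptance without affecting any other receiver. He therefore sends her a good message, which must equal or extend $h$. Conversely, such a message can be sent only if the record passes through $h$.

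The event of passing through $h$ is thus a disjoint union of events on each of which a particular good message is sent. The distribution of the state given this event is $\mu_h$. Hence $\mu_h$ is an average of beliefs in $K_i$, and it lies in $K_i$. ∎

## 5 The Belief-Based Approach

In this section $d\ge3$ and $m=d-1$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

Fix a reference state, label it $0$, and write $\Pr_0$ for probability conditional on it. A belief with $\mu(0)>0$ is determined by its *likelihood vector* $z(\mu)\in\mathbb R^m_+$, where
$$
z_\omega(\mu)=\frac{\mu(\omega)/\mu_0(\omega)}{\mu(0)/\mu_0(0)},\qquad\omega=1,\dots,m.
$$
Let $Z_t$ be the likelihood vector of the face value after $t$ experiments, held constant once Sender stops. A vector process is called a supermartingale if each coordinate is one.

**Lemma 4.** *For any strategy, $Z$ is a nonnegative supermartingale under $\Pr_0$ that starts at $(1,\dots,1)$. Conversely, every such supermartingale on a finite probability tree is generated under $\Pr_0$ by some plan, before a final experiment that reveals the state.*

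*Proof.* Outcome $y$ multiplies coordinate $\omega$ by $\lambda(y|\omega)/\lambda(y|0)$. In state $0$ this factor has mean at most one.

Conversely, consider a node with value $z$ whose children have values $z^j$ and probabilities $p_j$. Set $\lambda(j|0)=p_j$ and $\lambda(j|\omega)=p_jz^j_\omega/z_\omega$, with $0/0=0$. Assign the remaining probability in state $\omega$ to an outcome that reveals $\omega$. ∎

It remains to ask how many given points such a process can visit. For real $k\ge1$, let
$$
\varphi(k)=\begin{cases}1+\log k&\text{if }d=3,\\ k^{(d-3)/(d-1)}=k^{1-2/m}&\text{if }d\ge4.\end{cases}
$$
Both $\varphi(k)$ and $k/\varphi(k)$ are nondecreasing. The next two lemmas show that the answer is a share of order $1/\varphi(k)$.

**Lemma 5.** *Let $y_1,\dots,y_k\in\mathbb R^m$ satisfy $\|y_i\|_1\le1$, and let $w_1,\dots,w_k\ge0$. There is a martingale $Y$ on a finite probability tree, with $Y_0=0$ and $\|Y_t\|_1\le4$, such that*
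$$
\sum_iw_i\Pr(Y\text{ visits }y_i)\ge\frac{c}{\varphi(k)}\sum_iw_i .
$$

**Lemma 6.** *For every $k$ there are $k$ disjoint closed balls of positive radius in $[1,2]^m$ such that any nonnegative supermartingale started in $[1,2]^m$ visits at most $Ck/\varphi(k)$ of them in expectation.*

The exponent comes from a variance count. Evenly spread points are about $k^{-1/m}$ apart, so a move between two of them uses variance of order $k^{-2/m}$. A bounded martingale can afford about $k^{2/m}$ such moves. Lemma 5 says that no arrangement or weighting of the points is worse than the even one, up to a constant.

These lemmas concern likelihood vectors of comparable size. The last ingredient measures how many orders of magnitude an environment involves.

**Definition 1.** An environment is *$L$-bounded* if, for each $i$, problem (1) has a finitely supported solution whose posteriors $x$ satisfy
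$$
\frac{x(\omega)}{\mu_0(\omega)}\le e^L\,\frac{x(\omega')}{\mu_0(\omega')}\qquad\text{for all }\omega,\omega'\in\operatorname{supp}x .
$$

An outcome may still rule states out. The bound applies only to the states that it leaves possible, so every environment is $L$-bounded for some $L$.

**Theorem 1.** *Let $d\ge3$, $n\ge1$ and $L\ge1$, and put $N=\min\{n,L^{d-2}\}$. There are constants $c,C>0$, depending only on $d$, with the following properties.*

*(I) Every $L$-bounded environment with $d$ states and $n$ receivers satisfies*
$$
G\ge\frac{c}{N\varphi(n/N)}\sum_iG_i .
$$

*(II) For every full-support prior on $d$ states, there is an $L$-bounded environment with $n$ receivers, each with at most $d+1$ actions, in which*
$$
0<G\le\frac{C}{N\varphi(n/N)}\sum_iG_i .
$$

The two factors have different sources. A supermartingale can decrease freely but is unlikely to grow much. One record can therefore serve a chain of targets whose likelihood vectors decrease rapidly, but it can serve few targets whose vectors are far from being ordered. The targets can be sorted into about $N$ chains, which explains the factor $N$. Congestion among the roughly $n/N$ targets of a chain explains the factor $\varphi(n/N)$. The theorem and Lemmas 5 and 6 are proved in the Appendix.

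**Corollary 1.** *Fix $d\ge3$ and $L\ge1$. As $n\to\infty$, the infimum of $G/\sum_iG_i$ over $L$-bounded environments with $\sum_iG_i>0$ is of order $1/\log n$ if $d=3$, and of order $n^{-(d-3)/(d-1)}$ if $d\ge4$. With no bound on $L$, it is of order $1/n$.*

The last statement follows from (2) and from part (II) with $L=n$.

## 6 The Binary-State and Binary-Action Cases

**Proposition 1.** *If $d=2$, then $G=\sum_iG_i$, and this gain is attained in an equilibrium with at most $2n+1$ experiments on path. For every $n$ there is a two-state environment in which $G>n-1$, while an equilibrium with at most $T$ experiments on path gains at most $T$.*

*Proof.* Identify beliefs with points of $[0,1]$. Take solutions $\tau_i$ of (1) whose supports $X_i$ have at most two points, and let $X=\{0,1\}\cup\bigcup_iX_i$.

Start at the prior. As long as the belief is interior, split it between the nearest unvisited point of $X$ on its left and the nearest one on its right. Each step reaches a new point of $X$, so the plan ends within $2n+1$ steps. It never jumps over an unvisited point of $X$, so it reaches every $X_i$.

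By optional stopping, the belief at the first visit to $X_i$ has mean $\mu_0$. Its distribution is therefore $\tau_i$. Lemmas 1 and 2 give the first claim.

For the second claim, let $\mu_0=1/2$. Take approval receivers whose acceptance sets are disjoint closed intervals in $(\frac12,\frac12+\frac1{2n})$. Splitting the prior between $0$ and a point of $K_i$ shows that $G_i>n/(n+1)$. Hence $G>n-1$. The prior is in no acceptance set, and each later face value is in at most one. By Lemma 3, $T$ experiments yield at most $T$ acceptances. ∎

**Proposition 2.** *If every receiver has at most two actions, then*
$$
G\ge\frac{1}{\min\{n,d-1\}}\sum_iG_i .
$$
*For every $n$, $d$ and full-support prior, the constant cannot be improved.*

*Proof.* By (2) and Proposition 1, the inequality needs proof only for $d\ge3$ and with denominator $d-1$.

The beliefs at which a given action is optimal form the intersection of the simplex with one half-space. Each extreme point of this set has at most two states in its support. Split each posterior of a solution of (1) into extreme points of the set for the action it induces. This does not lower $\hat v_i$ or enlarge supports, so the new posteriors stay in $\Gamma_i$. Thus (1) has a finitely supported solution $\tau_i$ whose posteriors involve at most two states each.

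For a pair $e$ of states, let $G_i^e$ be the contribution to $E_{\tau_i}s_i$ of the posteriors with support exactly $e$. Degenerate beliefs contribute zero, so $G_i=\sum_eG_i^e$. The posteriors with support $e$ use at most the prior mass of each state in $e$. Adding degenerate beliefs and normalizing shows that the two-state problem with prior $\mu_0(\cdot|e)$ has value at least $G_i^e/\mu_0(e)$.

Let the first experiment announce an unordered pair consisting of the true state and a uniformly random other state. Pair $e$ has probability $\mu_0(e)/(d-1)$ and face value $\mu_0(\cdot|e)$. After it, run the plan of Proposition 1 for $e$. Apply Lemma 2, with $X_i$ the union over $e$ of the supports of the two-state solutions. The gain is at least $\sum_i\sum_eG_i^e/(d-1)$, as required.

For sharpness, label the states $0,\dots,d-1$, put $k=\min\{n,d-1\}$, and fix $M>1$. Let Receiver $i\le k$ be an approval receiver who accepts when
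$$
\frac{\mu(i)}{\mu_0(i)}\ge\frac{\mu(0)}{\mu_0(0)}+M\sum_{j\ne0,i}\frac{\mu(j)}{\mu_0(j)}.\tag{3}
$$
Give any other receiver a single action. Under full disclosure, Receiver $i\le k$ accepts only in state $i$. She also accepts when states $0$ and $i$ are pooled, so $G_i\ge\mu_0(0)$.

Now fix an equilibrium. Averaging (3) over accepted messages shows that she accepts with probability at most $1/M$ in each state $j\ne0,i$.

In state $0$, let $\theta$ be the first time that the face value lies in some acceptance set, say that of Receiver $i$. By (3), the coordinates of $Z_\theta$ other than $i$ sum to at most $\|Z_\theta\|_1/M$. To reach the acceptance set of Receiver $j$, coordinate $j$ must reach $1$. By the maximal inequality for nonnegative supermartingales, the conditional probability of this is at most $Z_{\theta,j}$. Optional stopping gives $E_0[\|Z_\theta\|_1\mathbf 1_{\theta<\infty}]\le d-1$. Lemma 3 now yields
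$$
G\le\mu_0(0)\Big(1+\frac{d-1}M\Big)+\frac kM .
$$
Since $\sum_iG_i\ge k\mu_0(0)$, letting $M\to\infty$ completes the proof. ∎

## 7 Conclusion

With one receiver, the order of experiments can be ignored and concavification gives Sender's best value. With several receivers, the order determines whom he can persuade. In finite environments with additive, state-independent payoffs, the single-receiver values always add up if there are two states. With more states they need not, and Theorem 1 gives the worst-case loss for every number of receivers and every bound $L\ge1$ on the strength of evidence. I have not tried to optimize the dependence of its constants on the number of states.

## A Appendix

### A.1 Proof of Theorem 1

Products, quotients and inequalities of vectors are taken coordinate by coordinate.

**Part (I).** Ignore receivers with $G_i=0$. For each other receiver, take a solution $\tau_i$ as in Definition 1 with at most $d$ points. Choose a *target* $x_i$ in its support such that
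$$
w_i:=\tau_i(x_i)s_i(x_i)\ge G_i/d .
$$
This belief is nondegenerate because $s_i(x_i)>0$. Choose as its reference state one that maximizes $x_i(\omega)/\mu_0(\omega)$. The nonzero coordinates of $z(x_i)$ then lie in $[e^{-L},1]$.

*Step 1: sorting the targets.* Let $\beta=1+1/(8m)$ and $J=\lceil\log_\beta2\rceil$. Round each nonzero coordinate of $z(x_i)$ down to an integer power of $\beta$, and call the resulting vector $b$ the *corner* of the target. Then
$$
z(x_i)=b\,(\mathbf 1+y_i/8)\qquad\text{for some }y_i\text{ with }\|y_i\|_1\le1 .
$$

Put two targets in the same *class* if they have the same reference state and one corner is a scalar multiple of the other by an integer power of $\beta^J$. A class is determined by the reference state, the support of the corner, one exponent modulo $J$, and the differences between the other exponents and that one. There are at most $m-1$ such differences, each with at most $CL$ possible values. So there are at most $CL^{d-2}$ classes, and at most $CN$ of them are nonempty.

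*Step 2: serving one class.* Take a class with $n_j$ receivers and total weight $W_j$, and label its reference state $0$. List its distinct corners in decreasing order as $b^1,b^2,\dots$. They satisfy $b^1\le\mathbf 1$ and $b^{l+1}\le b^l/2$.

Build a supermartingale as follows. Drop from $\mathbf 1$ to $b^1$. Then run $b^1(\mathbf 1+Y/8)$, where $Y$ is given by Lemma 5 for the targets with corner $b^1$ and their weights. This process ends at a point that is at least $b^1/2\ge b^2$. Drop to $b^2$ and repeat. By Lemma 4, some plan generates this process in state $0$, and
$$
\sum_{i\text{ in the class}}w_i\Pr\nolimits_0(\text{the face value visits }x_i)\ge cW_j/\varphi(n_j).
$$

Bayes' rule at the first visit gives $\Pr(\text{visit }x_i)\,x_i(0)=\mu_0(0)\Pr_0(\text{visit }x_i)$. Also $\tau_i(x_i)x_i(0)\le\mu_0(0)$. Together these imply
$$
\Pr(\text{visit }x_i)\ge\tau_i(x_i)\Pr\nolimits_0(\text{visit }x_i).
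$$
Apply Lemma 2 with $X_i=\{x_i\}$ inside the class and $X_i=\emptyset$ outside it. The resulting gain is the sum of $\Pr(\text{visit }x_i)s_i(x_i)$ over the class. Hence $G\ge cW_j/\varphi(n_j)$.

*Step 3: summing over classes.* The monotonicity of $\varphi(k)$ and $k/\varphi(k)$ gives $\varphi(n_j)\le(1+n_jN/n)\varphi(n/N)$. Therefore
$$
\frac1d\sum_iG_i\le\sum_jW_j\le CG\sum_j\varphi(n_j)\le CG\,N\varphi(n/N).
$$

**Part (II).** Let $0$ be a most likely state, so that $\mu_0(0)\ge1/d$.

*Step 1: the environment.* Put $q=\lceil L/m\rceil$. Consider the $q^{m-1}$ integer vectors $a$ with
$$
a_1,\dots,a_{m-1}\in\{1,\dots,q\},\qquad a_m=1+\sum_{\omega<m}(q-a_\omega).
$$
They have a common coordinate sum, and all their coordinates lie in $[1,L]$. Select $Q=\min\{n,q^{m-1}\}$ of them, and put $k=\lfloor n/Q\rfloor$. Since $L/m\le q\le L$, we have $cN\le Q\le N$.

For each selected $a$, let $b^a=(2^{-a_1},\dots,2^{-a_m})$ and define the box $B_a=\{z:b^a\le z\le2b^a\}$. For each of the $k$ balls of Lemma 6, with center $x$ and radius $r$, introduce an approval receiver. She accepts exactly when $\xi=z(\mu)/b^a$ satisfies
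$$
\xi\ge x,\qquad\sum_\omega(\xi_\omega-x_\omega)\le r .
$$
These conditions put $\xi$ in the ball. After multiplication by $\mu(0)$ they become $d$ linear inequalities in $\mu$, the last of which fails when $\mu(0)=0$. So $d+1$ actions suffice. Give the remaining $n-Qk$ receivers a single action.

Accepted beliefs have full support, so full disclosure wins no acceptance and every belief lies in $\Gamma_i$. Their likelihood vectors lie in $[2^{-L},1]^m$. Rejected posteriors can be split into degenerate beliefs at no loss. The environment is therefore $L$-bounded.

If $z$ is an accepted likelihood vector, some experiment has an outcome with probability $1$ in state $0$ and $z_\omega$ in state $\omega$. Thus $G_i\ge1/d$ for every approval receiver, and
$$
\sum_iG_i\ge Qk/d.\tag{4}
$$

*Step 2: few boxes are entered.* Fix an equilibrium and work under $\Pr_0$. Condition on the history at the first time that $Z$ enters a box, say $B_a$. Let $B_{a'}$ be another box. Because $a$ and $a'$ have the same sum, some coordinate satisfies $a_\omega-a'_\omega\ge\|a-a'\|_1/(2m)$.

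That coordinate of $Z$ is now at most $2\cdot2^{-a_\omega}$, and entering $B_{a'}$ requires it to reach $2^{-a'_\omega}$. By the maximal inequality, the probability of this is at most $2\cdot2^{-\|a-a'\|_1/(2m)}$. These bounds are summable over $a'\in\mathbb Z^m$. So the expected number of boxes entered is at most $C$.

*Step 3: few receivers accept.* Apply Lemma 6 to $Z/b^a$ from the first time that $Z$ enters $B_a$. Together with Step 2, it shows that the expected number of acceptance sets visited in state $0$ is at most $Ck/\varphi(k)$. By Lemma 3, the same bound holds for the expected number of acceptances in state $0$.

Every accepted belief has $z\le\mathbf 1$. By Bayes' rule, an accepted message is then no more likely in any other state than in state $0$. Hence $G\le Ck/\varphi(k)$.

Finally, $n/N\le2k$ gives $\varphi(n/N)\le2\varphi(k)$. Combining this with (4) and $Q\ge cN$ proves the upper bound in (II). Positivity of $G$ follows from (2). ∎

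### A.2 Proof of Lemma 5

Merge equal points and normalize so that $\sum_iw_i=1$. Put $a_i=(w_i+1/k)/2$. Call $y_1,\dots,y_k$ the *inner* points, and add the $2m$ *outer* points $\pm4e_1,\dots,\pm4e_m$. The martingale will be a random walk on these points that stops at the outer ones. I write $|\cdot|$ for Euclidean length, volume or surface area, as appropriate.

*Step 1: cells of prescribed volume.* Give each inner point a height $t_i$ and each outer point height $0$. Let
$$
\Phi_t(p)=\max_j\,(p\cdot y_j+t_j),\qquad p\in\mathbb R^m,
$$
where $j$ runs over all points. Let the cell $D_j$ be the polyhedron on which $j$ attains the maximum. Consider the function
$$
t\mapsto\int\big(\Phi_t(p)-4\|p\|_\infty\big)\,dp-\sum_{i\le k}a_it_i .
$$
Write $H=\max\{0,t_1,\dots,t_k\}$. The integrand lies between $(H-5\|p\|_\infty)_+$ and $(H-3\|p\|_\infty)_+$. The function is thus finite and at least $cH^{m+1}-H+\sum_i(-t_i)_+/(2k)$, so it has a minimizer. Ties in the maximum occur on a null set, so its partial derivatives are $|D_i|-a_i$. At the minimizer, $|D_i|=a_i$ for all inner $i$.

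The union of the inner cells has volume $1$. It contains the cube $\|p\|_\infty\le H/5$ and lies in the cube $\|p\|_\infty\le H/3$. Hence $3/2\le H\le5/2$, and the inner cells lie in $[-1,1]^m$. At a point of $D_i$, compare $i$ with an inner point of height $H$. This gives
$$
t_i\ge H-2H/3\ge1/2 .
$$

*Step 2: the walk.* Join an inner point $i$ to another point $j$ if $D_{ij}=D_i\cap D_j$ has positive surface area. Give this edge the conductance
$$
\gamma_{ij}=|D_{ij}|/|y_j-y_i| .
$$
All cells have positive volume and disjoint interiors, so these faces partition the boundary of $D_i$ up to null sets. On $D_{ij}$ the outward normal is $(y_j-y_i)/|y_j-y_i|$, and $p\cdot(y_j-y_i)=t_i-t_j$. The divergence theorem, applied to constant fields and to the field $p$, gives
$$
\sum_j\gamma_{ij}(y_j-y_i)=0,\qquad\sum_j\gamma_{ij}(t_i-t_j)=ma_i\tag{5}
$$
for every inner $i$.

Let the walk move from an inner point $i$ to $j$ with probability proportional to $\gamma_{ij}$. The first identity says that it is a martingale. Every inner point is connected to an outer one, since otherwise summing the second identity over its component would give zero on the left and a positive number on the right.

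Sum the second identity over all inner points and use $t_i\ge1/2$. This shows that the edges to outer points have total conductance at most $2m$. Next take the inner product of the first identity with $y_i$ and sum. The result is
$$
\sum_{\text{edges }ij}\gamma_{ij}|y_j-y_i|^2=\sum_{i\text{ inner},\ j\text{ outer}}\gamma_{ij}\,y_j\cdot(y_j-y_i)\le40m.\tag{6}
$$

*Step 3: hitting probabilities.* Consider the operator $x\mapsto\big(\sum_j\gamma_{ij}(x_i-x_j)\big)_{i\le k}$ on vectors that vanish at the outer points. It is symmetric and positive definite. Let $g$ be its inverse matrix.

The function $g(\cdot,i)$ is harmonic for the walk away from $i$ and vanishes at the outer points. So the walk started at $j$ visits $i$ with probability $g(j,i)/g(i,i)$. By (5), $\sum_ja_jg(j,i)=t_i/m$. If the starting point has distribution $(a_j)$, then
$$
\Pr(\text{visit }y_i)\ge\frac1{2m\,g(i,i)}.\tag{7}
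$$

*Step 4: bounding $g(i,i)$.* The number $g(i,i)$ is the effective resistance between $i$ and the outer points. Thomson's principle (Lyons and Peres 2016, Chapter 2) states that it is at most $\sum_e\theta(e)^2/\gamma_e$ for any unit flow $\theta$ from $i$ to those points.

Let $\sigma$ be the area of the unit sphere in $\mathbb R^m$, and define
$$
E_i(p)=\frac1{\sigma a_i}\int_{D_i}\frac{p-p'}{|p-p'|^m}\,dp' .
$$
This field is continuous and has distributional divergence $\mathbf 1_{D_i}/a_i$. By mollification and the divergence theorem, its net flux out of an inner cell $D_j$ is $1$ if $j=i$ and $0$ otherwise. Its fluxes through the faces therefore form a unit flow from $i$. The Cauchy–Schwarz inequality gives
$$
g(i,i)\le\sum_{\text{edges }jl}|y_j-y_l|\int_{D_{jl}}|E_i|^2 .
$$
Since $|y_j-y_l|\,|D_{jl}|=\gamma_{jl}|y_j-y_l|^2$, inequality (6) yields
$$
\sum_ia_ig(i,i)\le40m\sup_{p\in[-1,1]^m}\sum_ia_i|E_i(p)|^2.\tag{8}
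$$

Fix $p$ and put $\rho=k^{-1/m}$. Split $\int_{D_i}|p-p'|^{1-m}dp'$ as $A_i+A_i'$, where $A_i$ is the part with $|p-p'|\le\rho$. Then $a_i|E_i(p)|^2\le C(A_i^2+A_i'^2)/a_i$.

For the near parts, $\sum_iA_i\le\sigma\rho$ and $a_i\ge1/(2k)$ give
$$
\sum_iA_i^2/a_i\le2k\sigma^2\rho^2\le C\varphi(k).
$$
For the far parts, the Cauchy–Schwarz inequality and $|D_i|=a_i$ give
$$
\sum_iA_i'^2/a_i\le\int_{\rho<|x|\le2\sqrt m}|x|^{2-2m}dx=\sigma\int_\rho^{2\sqrt m}s^{1-m}ds\le C\varphi(k).
$$
By (8) and $w_i\le2a_i$, it follows that $\sum_iw_ig(i,i)\le C\varphi(k)$. Jensen's inequality and (7) now give $\sum_iw_i\Pr(\text{visit }y_i)\ge c/\varphi(k)$.

To start from the origin, draw $j$ with probability $a_j$ and move to $y_j$ or $-y_j$ by a fair coin. Run the walk in the first case and stop in the second. Finally, stop the walk after a large fixed number of steps. Each of these two changes loses at most a factor of two. ∎

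### A.3 Proof of Lemma 6

Use coordinates $y=\xi-(\frac54,\dots,\frac54)$. Choose a set $X$ of $k$ grid points with $|x|\le1/10$ and mutual distances at least $\varepsilon=c_0k^{-1/m}$, where $c_0\le1/100$ depends only on $m$. Take the balls $B(x,r)$ with $x\in X$ and $r=\varepsilon^3$. The claim is trivial for bounded $k$, so assume that $k$ is large.

*Step 1: reduction to potentials.* It suffices to find, for each $S\subset X$, a convex $2$-Lipschitz function $\Psi_S$ on $\mathbb R^m$ with $|\Psi_S(0)|\le2$, such that
$$
\Psi_{S\cup\{x\}}\ge\Psi_S+\delta\ \text{ on }B(x,r)\ \text{ for all }x\in X\setminus S,\qquad\delta=c\,\varphi(k)/k.\tag{9}
$$
To see this, regard $\Psi_S$ as a function of $\xi$ and subtract $2\sum_\omega\xi_\omega$. The result $\tilde\Psi_S$ is convex and nonincreasing in each coordinate. It is at most $C$ on $\mathbb R^m_+$ and at least $-C$ on $[1,2]^m$.

Let $\xi_t$ be the supermartingale, and let $S_t$ index the balls it has visited by time $t$. By Jensen's inequality and (9), the process $\tilde\Psi_{S_t}(\xi_t)-\delta|S_t|$ is a submartingale. Hence $E|S_t|\le1+C/\delta$ for all $t$, which proves the lemma.

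*Step 2: the case $m\ge3$.* Let $\chi$ be a smooth function with values in $[0,1]$, supported in $|y|<1/2$ and equal to $1$ on $|y|\le1/4$. Set
$$
\Psi_S(y)=\sqrt{1+|y|^2}+\alpha\varepsilon^2\sum_{x\in S}\chi\Big(\frac{y-x}\varepsilon\Big).
$$
The summands have disjoint supports inside the unit ball, where the first term is uniformly convex. For a small constant $\alpha>0$, all the requirements hold with $\delta=\alpha\varepsilon^2$, which is of order $\varphi(k)/k$.

*Step 3: the potentials for $m=2$.* I use two standard facts.

- If $F$ is smooth and positive on the closed unit disc $\mathbb D$, there is a convex $\psi$, smooth up to the boundary, with $\det D^2\psi=F$ in $\mathbb D$ and $\psi=0$ on $\partial\mathbb D$ (Caffarelli, Nirenberg, and Spruck 1984).
- If $\psi,\psi'$ are smooth and convex on a compact convex domain, $\det D^2\psi\ge\det D^2\psi'$ inside, and $\psi\le\psi'$ on the boundary, then $\psi\le\psi'$ throughout. This is the comparison principle (Gutiérrez 2001, Section 1.4).

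Let $\rho_x$ be a smooth probability density supported in $B(x,r)$. Let $\psi_S$ be the solution given by the first fact for
$$
F_S=1+\alpha\varepsilon^2\Big(\sum_{x\in X}\rho_x+\sum_{x\in X\setminus S}\rho_x\Big).
$$
Write $q(y)=(|y|^2-1)/2$. For a small enough absolute constant $\alpha>0$,
$$
q-\tfrac1{200}\le\psi_S\le q.\tag{10}
$$
The upper bound follows from comparison. For the lower bound, let $\kappa$ be the solution for $F_S-1+\alpha$. Then $\det D^2(q+\kappa)\ge1+\det D^2\kappa\ge F_S$, so $\psi_S\ge q+\kappa$. The image of $\nabla\kappa$ contains the open disc of radius $|\min\kappa|/2$, and its area is at most $\int(F_S-1+\alpha)\le C\alpha$. Thus $|\min\kappa|\le C\sqrt\alpha$, which proves (10).

Convexity and (10), applied to difference quotients with step $1/10$, give $|\nabla\psi_S(y)-y|\le1/10$ for $|y|\le9/10$. In particular, $\psi_S$ is $1$-Lipschitz there.

Define $\Psi_S=\max\{\psi_S,|y|-3/4\}$ on $\mathbb D$ and $\Psi_S=|y|-3/4$ outside. This function equals $|y|-3/4$ for $|y|\ge3/4$, so it is convex and $1$-Lipschitz on the plane. It equals $\psi_S$ for $|y|\le1/5$. It remains to prove (9) for the functions $\psi_S$.

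*Step 4: a cutoff of small energy.* Fix $x\in X\setminus S$. Write $\psi=\psi_{S\cup\{x\}}$ and $F=F_{S\cup\{x\}}$, and put
$$
w(y)=\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)\ge0,\qquad W_t=\{w<t\}.
$$
By Step 3, $w(y)\ge\frac12|y-x|^2-\frac1{10}|y-x|-\frac1{200}$. So $W_t\subset B(x,1/2)$ for $t\le1/16$. Also, $w$ is $2$-Lipschitz on $|y|\le9/10$.

For such $t$, we have $|W_t|\le8\pi t$. Indeed, by John's theorem the closure of $W_t$ contains an ellipse with at least a quarter of its area. An area-preserving affine map turns the ellipse into a disc of radius $R$ centered at the origin. Since $F\ge1$, comparison gives $w\le t+(|y|^2-R^2)/2$ on this disc. At the center, $w\ge0$ forces $R^2\le2t$.

Now let $\varepsilon\le t\le1/48$. If $x'\in X$ and $B(x',r)$ meets $W_t$, then the open disc of radius $\varepsilon/2$ around $x'$ lies in $W_{3t}$. These discs are disjoint, so there are at most $Ct/\varepsilon^2$ such points $x'$. Hence $\int_{W_t}F\le Ct$.

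Let $U$ be the cofactor matrix of $D^2\psi$. It is positive definite, has determinant $F$, and has divergence-free rows. Thus $\operatorname{div}(U\nabla w)=2F$. Multiplying by $(t-w)_+$ and integrating by parts gives
$$
\int_{W_t}U\nabla w\cdot\nabla w=2\int F\,(t-w)_+\le Ct^2.\tag{11}
$$

Put $J=\lfloor\log_2(1/(48\varepsilon))\rfloor$ and $t_j=2^j\varepsilon$, and define
$$
\eta=\sum_{j=1}^J\min\{1,(t_j-w)_+/t_{j-1}\}.
$$
This function is Lipschitz, vanishes near $\partial\mathbb D$, and equals $J$ on $B(x,r)$. Up to null sets, the gradients of the summands are carried by the disjoint sets $\{t_{j-1}<w<t_j\}$. So (11) gives $\int U\nabla\eta\cdot\nabla\eta\le CJ$.

*Step 5: proof of (9).* Let $\zeta$ solve the linear elliptic problem $-\operatorname{div}(U\nabla\zeta)=\rho_x$ in $\mathbb D$, with $\zeta=0$ on the boundary. By the Cauchy–Schwarz inequality,
$$
J=\int\rho_x\eta=\int U\nabla\zeta\cdot\nabla\eta\le\Big(\int\rho_x\zeta\Big)^{1/2}(CJ)^{1/2}.
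$$
Hence $\int\rho_x\zeta\ge cJ$.

By construction, $F_S=F+\alpha\varepsilon^2\rho_x\le2F$. The inequality of arithmetic and geometric means gives $\operatorname{tr}(UD^2\psi_S)\ge2\sqrt{FF_S}$. Therefore
$$
-\operatorname{div}\big(U\nabla(\psi-\psi_S)\big)\ge2\sqrt{FF_S}-2F\ge\tfrac12\alpha\varepsilon^2\rho_x .
$$
The maximum principle yields $\psi-\psi_S\ge\frac12\alpha\varepsilon^2\zeta$. So the $\rho_x$-average of $\psi-\psi_S$ is at least $c\varepsilon^2J$. This difference is $2$-Lipschitz on $B(x,r)$, so it is at least $c\varepsilon^2J-4\varepsilon^3$ throughout that ball. For large $k$, this is at least a constant times $(1+\log k)/k$, which is (9). ∎

## References

Angel, O., M. Holmes, and A. Ramírez (2023). "Balanced Excited Random Walk in Two Dimensions." *Annals of Probability* 51.

Arieli, I., and Y. Babichenko (2019). "Private Bayesian Persuasion." *Journal of Economic Theory* 182.

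Arieli, I., and C. Stewart (2025). "Bayesian Persuasion without Commitment." arXiv:2511.18662.

Aurenhammer, F., F. Hoffmann, and B. Aronov (1998). "Minkowski-Type Theorems and Least-Squares Clustering." *Algorithmica* 20.

Babichenko, Y., I. Talgam-Cohen, H. Xu, and K. Zabarnyi (2021). "Multi-Channel Bayesian Persuasion." arXiv:2111.09789.

Brooks, B., A. Frankel, and E. Kamenica (2022). "Information Hierarchies." *Econometrica* 90.

Caffarelli, L., L. Nirenberg, and J. Spruck (1984). "The Dirichlet Problem for Nonlinear Second-Order Elliptic Equations I. Monge–Ampère Equation." *Communications on Pure and Applied Mathematics* 37.

Christ, N. H., R. Friedberg, and T. D. Lee (1982). "Weights of Links and Plaquettes in a Random Lattice." *Nuclear Physics B* 210.

Dai, Y., D. Fudenberg, and H. Pei (2026). "Bayesian Persuasion with Selective Disclosure." arXiv:2601.05914.

Dughmi, S., and H. Xu (2017). "Algorithmic Persuasion with No Externalities." *ACM Conference on Economics and Computation*. arXiv:1609.06825.

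Felgenhauer, M., and P. Loerke (2017). "Bayesian Persuasion with Private Experimentation." *International Economic Review* 58.

Gutiérrez, C. E. (2001). *The Monge–Ampère Equation*. Birkhäuser.

Kamenica, E., and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101.

Le, N. Q. (2015). "Remarks on the Green's Function of the Linearized Monge–Ampère Operator." arXiv:1506.01699.

Lou, Y. (2023). "Private Experimentation, Data Truncation, and Verifiable Disclosure." arXiv:2305.04231.

Lyons, R., and Y. Peres (2016). *Probability on Trees and Networks*. Cambridge University Press.

Obłój, J. (2004). "The Skorokhod Embedding Problem and Its Offspring." *Probability Surveys* 1.

Qin, S. (2026). "Recurrence and Range of the Balanced Excited Random Walk M(2,1,2)." arXiv:2609.30045.

Titova, M., and K. Zhang (2025). "Persuasion with Verifiable Information." *Journal of Economic Theory* 230.
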